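# Linked Stochastic Decision Diagrams and Approximation Schemes on Fragile Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed stochastic decision diagrams (SDDs) bound the optimal value of a stochastic dynamic program. We show that polynomially many narrow relaxed SDDs, linked by linear consistency constraints, give a nearly exact bound when the stages interact along a planar graph, a graph of bounded treewidth, or a graph from any fractionally treewidth-fragile class. The number and order of the stages are arbitrary, and the comparison is with the optimal fully adaptive policy. For independent outcomes and a fixed number of controls per stage, the error is at most $\varepsilon W$, where $W$ is the total range of the reward terms plus the total sensitivity of any state-dependent transitions and restrictions. For the stochastic maximum clique problem with conflict graph in such a class, we obtain a bound within a factor $1+\varepsilon$ in polynomial time, for arbitrary nonnegative weights and edge probabilities. The required width does not depend on the number of stages, although our estimate of it is a tower function of $1/\varepsilon$. Unless P = PSPACE, no fully polynomial scheme exists even for bounded pathwidth, and the sensitivities cannot be omitted from $W$.

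**Keywords:** stochastic decision diagrams · stochastic dynamic programming · approximation schemes · correlation rounding · maximum clique problem

## 1 Introduction

Hooker [16] introduced stochastic decision diagrams (SDDs) to obtain valid bounds for stochastic dynamic programming (DP) models that are too large to solve. Node merger limits the width of the diagram, and his experiments show the bound improving slowly as the width grows. This raises the question of when a relaxation of polynomial size is guaranteed to give a nearly exact bound.

For deterministic problems there is a broad answer. If the variables interact along a graph of small treewidth, nonserial DP solves the problem by processing them in an order suited to the graph [7]. Deleting a small fraction of the variables extends this to an approximation scheme for planar graphs [3], and for all classes that are *fractionally treewidth-fragile* [11,22].

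This reasoning fails for stochastic problems, because the order of the stages determines what is known when each control is chosen. An optimal control may depend on outcomes far away in the graph, since they help to predict controls that have yet to be chosen. We will see that the problem is PSPACE-hard even when the graph is a tree.

We show that the approximation scheme nonetheless survives on all fractionally treewidth-fragile classes. For each set of at most $k$ stages, we form the relaxed SDD that remembers only those stages, and we require the probability flows in these diagrams to agree. The result is a linear program. For a fixed class and a fixed number of controls, a constant $k$ brings its value within $\varepsilon W$ of the optimum (Theorem 2). Here $W$ is the sum of the ranges of the reward terms and of the sensitivities of the stages, where a sensitivity is the most one can gain by overriding a transition or restriction once. For unrestricted controls and outcome probabilities bounded away from zero, this gives a relative error of $\varepsilon$. A further argument gives relative error $\varepsilon$ for the stochastic maximum clique problem of [16], with no assumption on the probabilities, when the pairs of vertices that may conflict form a graph in the class (Theorem 3).

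The main difficulty lies with stages of high degree, which couple unboundedly many subproblems that unfold in an interleaved order. Our principal tool is a rounding theorem (Theorem 1) that turns locally consistent flows into a policy that never uses future information. Each control consults only a bounded random sample of earlier stages.

The results are qualitative. The constant $k$ in the proofs is far too large for practical use, and the dense clique instances tested in [16] are not covered.

## 2 Related Work

Relaxed decision diagrams are evaluated as a bounding method in [6] and extended to stochastic DP in [16]. Several deterministic diagrams are linked through their flows in [5]. Our linear program is a Sherali–Adams relaxation [24] with nonanticipativity constraints. Relaxations based on local marginals have been proposed for decomposable Markov decision processes [8] and influence diagrams [20]. Our contribution is the guarantee for a relaxation of this kind.

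The closest deterministic result is due to Romero, Wrochna and Živný [22]. They show that a constant level of the Sherali–Adams hierarchy nearly solves maximum constraint satisfaction on every fractionally treewidth-fragile class, even for unbounded domains. For a fixed domain, Theorem 2 extends this to any number of alternations between chance and control.

Approximation schemes for stochastic DP are known for low-dimensional states [13,14] and for laminar selection problems of constant depth [1]. Mauá, de Campos and Zaffalon [19] give one for influence diagrams of bounded treewidth and domain size. Their graph includes the arcs that specify what each decision observes, and it is dense when every decision observes the entire past. Our graph has no such arcs. The approximability of stochastic satisfiability is studied in [9,17], and its maximization version is PSPACE-hard to approximate within some constant factor on general graphs [9]. On fragile classes of bounded degree an approximation scheme is easy, because a small deletion leaves components of bounded size [11]. We know of no earlier scheme for unbounded degree and an arbitrary number and order of stages, even on trees.

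The rounding theorem builds on correlation rounding, in which conditioning on a few random variables makes the others nearly independent [4,21,25]. That method cannot be applied directly, since the sampled variables may lie in the future. We use causally conditioned entropy [18] and an averaging argument in the style of Han's inequality [15]. The hardness proof adapts the repeated width reduction that Atserias and Oliva [2] devised for quantified Boolean formulas.

## 3 Stochastic Programs on Graphs

A *program* has stages $1,\dots,n$. In stage $i$, an outcome $\omega_i$ is drawn from a finite set $\Omega_i$ with probability $p_i(\omega_i)$, independently of the past. A control $x_i$ is then chosen from a set $\mathcal X$ of size $q$, with knowledge of all outcomes and controls so far. We write $z_i=(\omega_i,x_i)$, $z_B=(z_i)_{i\in B}$, and $B_{<i}=\{j\in B: j<i\}$.

The control must belong to a nonempty set $\mathcal X_i(\omega_i,z_{P_i})\subseteq\mathcal X$, where $P_i$ is a set of earlier stages. A stage with exactly one permissible control is a *transition*. It records a state variable whose distribution depends on $z_{P_i}$. The program is *unrestricted* if all controls are always permissible and every $P_i$ is empty. The objective is to maximize the expectation of
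$$f(z)=\sum_{e\in E}f_e(z_e),\qquad f_e\ge0,\qquad w_e=\max f_e,$$
where each $e\in E$ is a nonempty set of stages. All data are given by rational tables.

The optimal expected total reward after any history, permissible or not, satisfies $h(z_1,\dots,z_n)=f(z)$ and
$$h(z_{<i})=\sum_{\omega\in\Omega_i}p_i(\omega)\max_{x\in\mathcal X_i(\omega,z_{P_i})}h\big(z_{<i},(\omega,x)\big).\tag{1}$$
The optimal value is $\mathrm{OPT}=h(\emptyset)$. The *sensitivity* of stage $i$ is
$$\sigma_i=\max_{z_{<i},\,\omega}\Big\{\max_{x\in\mathcal X}h\big(z_{<i},(\omega,x)\big)-\max_{x\in\mathcal X_i(\omega,z_{P_i})}h\big(z_{<i},(\omega,x)\big)\Big\},$$
and we set $W=\sum_e w_e+\sum_i\sigma_i$.

All sensitivities vanish in an unrestricted program. If the only restricted stages are transitions, then $\sigma_i$ is at most the total weight of the terms that a change in $x_i$ can reach, directly or through a chain of transitions. This is because a policy can use the same free controls as if the change had occurred. Sensitivities appear only in the analysis and need not be computed.

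The *interaction graph* joins two stages when they lie in a common set $e\in E$ or $P_i\cup\{i\}$. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Its *depth* is the largest number of vertices on a path from a root. The forest need have no relation to the order of the stages.

We call a class $\mathcal G$ of graphs *fragile* if for each $\delta>0$ there is an integer $d(\delta)$ with the following property. Every $G\in\mathcal G$ has a random vertex set $Z$, containing each vertex with probability at most $\delta$, such that $G-Z$ always has an elimination forest of depth at most $d(\delta)$.

Dvořák and Sereni [12] show that classes of bounded treewidth are fragile, and that planar graphs are fragile with $d(\delta)=O(\delta^{-3}\log(1/\delta))$. By the first result, it is equivalent to require only that $G-Z$ have bounded treewidth, which is fractional treewidth-fragility [11]. Every class that excludes a fixed minor is fragile [10]. Cliques in a fragile class have size at most
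$$s=2d(1/2),$$
because for $\delta=1/2$ some choice of $Z$ spares half of a given clique, and the spared vertices lie on one path from a root.

## 4 Linked Relaxed SDDs

The program has an exact SDD whose nodes are histories. For a set $B$ of stages, let $D_B$ result from merging, in each layer, the histories that agree on $B$. We drop each restriction that refers to a stage outside $B$, and replace each reward term that does so by $w_e$. Then $D_B$ is a relaxed SDD of width at most $(q\max_i|\Omega_i|)^{|B|}$.

A randomized policy on $D_B$ induces a flow of probability, which we identify with a distribution $\mu_B$ of $z_B$. We call a family $\mu=(\mu_B)_{|B|\le k}$ of distributions a *$k$-flow* if it satisfies two conditions.

**(L1)** Under $\mu_B$, each $\omega_i$ with $i\in B$ has distribution $p_i$ and is independent of $z_{B_{<i}}$.

**(L2)** If $A\subseteq B$, then $\mu_A$ is the marginal of $\mu_B$.

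By (L2), a function $g$ of at most $k$ stages has a well-defined expectation $\mu[g]$. We extend this notation linearly to sums of such functions. When all sets $e$ and $P_i\cup\{i\}$ have size at most $k$, let $\mathrm{LP}_k$ be the maximum of $\sum_e\mu[f_e]$ over $k$-flows that also satisfy

**(L3)** For each $i$, the control $x_i$ is permissible with probability one under $\mu_{P_i\cup\{i\}}$.

The conditions are linear, since the $p_i$ are given. Thus $\mathrm{LP}_k$ is computable in polynomial time for fixed $k$. The marginals of an optimal policy satisfy the conditions, so that $\mathrm{OPT}\le\mathrm{LP}_k$.

As an example, suppose that stages $1,\dots,n-1$ reveal fair signs $\omega_i\in\{\pm1\}$, and that stage $n$ chooses a sign $x_n$ and earns 1 for each match. The interaction graph is a star, and $\mathrm{OPT}=(n-1)/2+O(\sqrt n)$. For $B\ni n$, the distributions
$$\mu_B=2^{-|B|}\Big(1+\frac{x_n}{k-1}\sum_{i\in B\setminus\{n\}}\omega_i\Big)$$
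extend to a $k$-flow of value $(n-1)\big(\frac12+\frac1{2k-2}\big)$. No fixed $k$ is therefore exact on stars, whereas $k=2$ is exact for deterministic problems on all trees.

## 5 From Flows to Policies

In this section we ignore the restrictions on controls and construct a policy that imitates a given $k$-flow $\mu$. All entropies are taken under $\mu$, with natural logarithms. For sets $A,U$ with $|A\cup U|\le k$, define
$$H_i(A)=H(x_i\mid\omega_i,z_{A_{<i}}),\qquad \Phi(A\mid U)=\sum_{i\in A\setminus U}H_i(A\cup U).$$
We have $0\le H_i(A)\le\ln q$, and $H_i(A)$ does not increase when $A$ is enlarged.

The following lemma concerns a set $S$ made up of a random number of samples. It says that little is lost if the controls in $S$ ignore $r$ further samples, and these samples observe $S$ but ignore one another.

**Lemma 1.** *Let $X_1,X_2,\dots$ be independent, identically distributed random sets of at most $b$ stages. Let $U$ be a fixed set with $|U|+(M+r)b\le k$. Independently choose $m\in\{1,\dots,M\}$ with probability $1/(\zeta(m+r))$, where $\zeta=\sum_{j=1}^M1/(j+r)$. Put $S=X_1\cup\dots\cup X_m$ and*
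$$\Delta=\Phi(S\mid U)+\sum_{j=1}^r\Phi(X_{m+j}\mid U\cup S)-\Phi(X_1\cup\dots\cup X_{m+r}\mid U).$$
*Then $\Delta\ge0$ and $\mathbb E\Delta\le rb(\ln q)/\zeta$.*

*Proof.* Every stage counted in the last term of $\Delta$ is counted in another term with no more conditioning. Hence $\Delta\ge0$.

Now regard $m$ as fixed. Let $A_m=X_1\cup\dots\cup X_m$ and $\varphi_m=\mathbb E\,\Phi(A_m\mid U)/m$. For $m<M+r$, let $A^j$ be the union of $X_1,\dots,X_{m+1}$ with $X_j$ omitted. Each stage of $A_{m+1}$ belongs to at least $m$ of the sets $A^j$, so that
$$\sum_{j=1}^{m+1}\Phi(A^j\mid U)\ge m\,\Phi(A_{m+1}\mid U).$$
Taking expectations gives $\varphi_m\ge\varphi_{m+1}$. The sets $X_j\setminus(U\cup A^j)$ are disjoint, and $X_j\cup A^j=A_{m+1}$, so that
$$\sum_{j=1}^{m+1}\Phi(X_j\mid U\cup A^j)\le\Phi(A_{m+1}\mid U).$$
By symmetry, $\mathbb E\,\Phi(X_{m+1}\mid U\cup A_m)\le\varphi_{m+1}\le\varphi_m$. It follows that
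$$\mathbb E[\Delta\mid m]\le(m+r)(\varphi_m-\varphi_{m+r}).$$
The distribution of $m$ cancels the factor $m+r$, and we obtain
$$\mathbb E\Delta\le\frac1\zeta\sum_{m=1}^M(\varphi_m-\varphi_{m+r})\le\frac{r\varphi_1}{\zeta}\le\frac{rb\ln q}{\zeta}.\qquad\square$$

Since the harmonic series diverges, the bound can be made as small as desired. It does not depend on $U$, which allows us to apply the lemma recursively.

Let $T$ be a rooted forest on some of the stages. A *trivial* stage has one outcome and one control, and such stages can be appended to a program or flow without effect. We place a trivial stage above the roots of $T$ to make it a tree, and do not count this new root in depths or in sizes of closed sets. Let $T_v$ consist of $v$ and its descendants. A set $\Theta$ is *closed* if it contains the root and all ancestors of its members. The smallest closed set containing $v$ is denoted by $\Theta(v)$.

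*Branching weights* are numbers $\kappa(c)\ge0$ on the nonroot vertices whose sum over the children of any vertex is at most 1. We write $\kappa(\Theta)$ for their product over the nonroot vertices of $\Theta$.

A *block system* assigns to each vertex $v$ a set $S_v$ with $v\in S_v\subseteq T_v$. Let $U_v$ be the union of the blocks of the strict ancestors of $v$. Each stage $i$ of $T$ belongs to $S_v\setminus U_v$ for exactly one $v$, namely the highest vertex whose block contains $i$. We call $v$ the *owner* of $i$ and put $O(i)=(U_v\cup S_v)_{<i}$.

The *block policy* $\nu$ runs through the stages in their given order and draws $x_i$ from
$$\mu(x_i\mid\omega_i,z_{O(i)}).$$
It acts arbitrarily on conditions of probability zero and in stages outside $T$. We write $\nu_B$ for the resulting distribution of $z_B$, and $\|\cdot\|$ for total variation distance.

**Lemma 2.** *Let $\Theta$ be closed, and suppose that $Y=\bigcup_{v\in\Theta}S_v$ has at most $k$ elements. Then the relative entropy of $\mu_Y$ with respect to $\nu_Y$ is*
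$$K(\Theta)=\sum_{v\in\Theta}\Phi(S_v\mid U_v)-\Phi(Y\mid\emptyset),\tag{2}$$
*and $\|\mu_\Theta-\nu_\Theta\|^2\le K(\Theta)$.*

*Proof.* The owner of each $i\in Y$ lies in $\Theta$, and so $O(i)\subseteq Y$. This and (L1) give
$$\nu_Y(z_Y)=\prod_{i\in Y}p_i(\omega_i)\,\mu(x_i\mid\omega_i,z_{O(i)}),\qquad
\mu_Y(z_Y)=\prod_{i\in Y}p_i(\omega_i)\,\mu(x_i\mid\omega_i,z_{Y_{<i}})$$
on the support of $\mu_Y$. Taking the expected logarithm of the ratio and grouping stages by owner yields (2). The last claim follows from Pinsker's inequality and $\Theta\subseteq Y$. $\square$

**Theorem 1.** *For all positive integers $d,r,q$ and every $\delta>0$, there is a $k$ with the following property. Every forest of depth at most $d$ with branching weights $\kappa$ has a random block system, with $|U_v\cup S_v|\le k$ for all $v$, such that for every $k$-flow $\mu$ the block policy satisfies*
$$\mathbb E\sum_{\Theta}\kappa(\Theta)\,\|\mu_\Theta-\nu_\Theta\|\le\delta.\tag{3}$$
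*The sum is over closed sets of size at most $r$, and the expectation is over the block system.*

*Proof.* By adding trivial stages, we may assume that all leaves have depth $d$ and that $\kappa$ sums to 1 over the children of every other vertex. Put $N=(r+1)^d$ and $\gamma=\delta^2/(4^NN)$.

*Construction.* We define the distribution of $S_v$ from the leaves upward. For a leaf, $S_v=\{v\}$.

Once the distributions are defined throughout $T_c$, a *cascade* from $c$ is the following process. It starts with one particle at $c$. A particle $\alpha$ at a vertex $u$ draws its own independent copy $S^\alpha$ of $S_u$. Unless $u$ is a leaf, it also sends $r$ offspring to children of $u$, chosen independently according to $\kappa$. Several particles may occupy the same vertex. The *trace* of the cascade is the union of the sets drawn by its particles.

A *probe* of a nonleaf $v$ is obtained by choosing a child $c$ according to $\kappa$ and adding $v$ to the trace of a fresh cascade from $c$. If $v$ is $t$ levels above the leaves, we let $S_v$ be the union of $m$ independent probes, with $m$ distributed as in Lemma 1 for $M=M_t$.

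The constants are chosen as follows. Put $y_0=1$. Given $y_{t-1}$, take $M_t$ so large that the bound of Lemma 1 with $b=y_{t-1}+1$ is at most $\gamma$, and put $y_t=(M_t+r)(y_{t-1}+1)$. By induction, blocks and traces at level $t$ have at most $y_t$ elements. We let $k=y_0+\dots+y_d$. The block system of the theorem draws one block $S_v$ for each vertex, independently.

*The error in a cascade.* Consider a cascade from the root, which has at most $N$ particles. For a particle $\alpha$, let $U^\alpha$ be the union of the sets drawn by its strict ancestors. Let $Y^\alpha$ be the union of those drawn by $\alpha$ and its descendants, and let $Y$ be the whole trace. Define
$$\Delta_\alpha=\Phi(S^\alpha\mid U^\alpha)+\sum_{\beta\text{ offspring of }\alpha}\Phi(Y^\beta\mid U^\beta)-\Phi(Y^\alpha\mid U^\alpha).$$
This is zero at a leaf. Otherwise, condition on $U^\alpha$ and on the position $v$ of $\alpha$. The set $S^\alpha$ is a union of $m$ independent probes of $v$, and the sets $\{v\}\cup Y^\beta$ are $r$ further independent probes. Moreover, $U^\beta=U^\alpha\cup S^\alpha$ contains $v$. Thus $\Delta_\alpha$ is the quantity in Lemma 1, whose size condition holds by the choice of $k$. The sum over all particles telescopes to
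$$\Gamma=\sum_\alpha\Delta_\alpha=\sum_\alpha\Phi(S^\alpha\mid U^\alpha)-\Phi(Y\mid\emptyset),$$
and we have $\Gamma\ge0$ and $\mathbb E\Gamma\le N\gamma$.

Let $J$ be any set of particles, and put $Y_J=\bigcup_{\alpha\in J}S^\alpha$. Every stage in $Y\setminus Y_J$ belongs to $S^\alpha\setminus U^\alpha$ for some $\alpha\notin J$. Since conditioning does not increase entropy,
$$\Phi(Y\mid\emptyset)\le\Phi(Y_J\mid\emptyset)+\sum_{\alpha\notin J}\Phi(S^\alpha\mid U^\alpha).$$
This can be written as
$$\sum_{\alpha\in J}\Phi(S^\alpha\mid U^\alpha)-\Phi(Y_J\mid\emptyset)\le\Gamma.\tag{4}$$

*Transfer to the block system.* Let $\Theta$ be closed, of size at most $r$, with $\kappa(\Theta)>0$. We assign distinct particles to its vertices. The root receives the initial particle, and the $j$th child of $v$ in $\Theta$, in stage order, receives the $j$th offspring of the particle assigned to $v$. Let $J(\Theta)$ be the set of assigned particles, and let $\mathcal E_\Theta$ be the event that each of them occupies its own vertex.

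This event has probability $\kappa(\Theta)$. Conditionally on it, the sets drawn by $J(\Theta)$ have the same joint distribution as the blocks $(S_v)_{v\in\Theta}$. In particular, the union of these blocks has at most $y_d\le k$ elements. By (2) and (4),
$$\kappa(\Theta)\,\mathbb EK(\Theta)\le\mathbb E[\mathbf 1_{\mathcal E_\Theta}\Gamma].$$
On $\mathcal E_\Theta$, the set $\Theta$ is determined by $J(\Theta)$ and the positions of the particles. At most $2^N$ of these events can therefore occur together, which gives
$$\sum_\Theta\kappa(\Theta)\le2^N,\qquad\sum_\Theta\kappa(\Theta)\,\mathbb EK(\Theta)\le2^NN\gamma.$$
Lemma 2 and the Cauchy–Schwarz inequality now bound the left side of (3) by $2^N\sqrt{N\gamma}=\delta$. $\square$

Each $M_t$ is exponential in $y_{t-1}$. Thus $k$ is at most a tower of $d+O(1)$ exponentials in $d+r+q+1/\delta$. The conclusion remains true for any larger $k$.

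## 6 Conditions for Tight Bounds

We can now prove the main result. Note that the computation of $\mathrm{LP}_k$ requires no decomposition of the graph.

**Theorem 2.** *For every fragile class $\mathcal G$, every $q$ and every $\varepsilon>0$, there is a $k$ such that*
$$\mathrm{OPT}\le\mathrm{LP}_k\le\mathrm{OPT}+\varepsilon W$$
*for all programs with $q$ controls and interaction graph in $\mathcal G$.*

*Proof.* We first replace the restrictions with penalties. Let $\chi_i(z)$ indicate that $x_i$ is not permissible, and put $g=f-\sum_i\sigma_i\chi_i$. By the definition of $\sigma_i$,
$$h(z_{<i},z_i)-\sigma_i\chi_i(z)\le\max_{x\in\mathcal X_i(\omega_i,z_{P_i})}h\big(z_{<i},(\omega_i,x)\big).$$
By (1), the right side has conditional expectation $h(z_{<i})$ given $z_{<i}$. Taking expectations and summing over $i$ shows that every policy $\nu$, whether or not it obeys the restrictions, satisfies
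$$\nu[g]\le\mathrm{OPT}.\tag{5}$$

Let $\mu$ attain $\mathrm{LP}_k$. Then $\mu[g]=\mathrm{LP}_k$ by (L3). Each term of $g$ depends on a clique of the interaction graph $G$ and takes values in an interval of length $w_e$ or $\sigma_i$. We call this length its weight. The weights sum to $W$, which we may assume is positive.

Put $d=d(\varepsilon/(2s))$. By averaging, there is a set $Z$ such that $G-Z$ has an elimination forest $T$ of depth at most $d$, and the terms that meet $Z$ have total weight at most $\varepsilon W/2$. Each remaining term has a lowest vertex $v$ in $T$ and depends only on $\Theta(v)$. Let $w(v)$ be the total weight of the terms with lowest vertex $v$.

For a vertex $c$ with parent $u$, let $\kappa(c)=w(T_c)/w(T_u)$. We use the denominator $W$ when $u$ is the added root, and take $0/0=0$. These are branching weights, and $\kappa(\Theta(v))=w(T_v)/W\ge w(v)/W$.

Apply Theorem 1 with $r=d$ and $\delta=\varepsilon/2$, taking $k\ge s$. In expectation over the block system,
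$$\mu[g]-\nu[g]\le\frac{\varepsilon W}2+\sum_vw(v)\,\|\mu_{\Theta(v)}-\nu_{\Theta(v)}\|\le\varepsilon W.\tag{6}$$
The theorem follows from (5). $\square$

**Corollary 1.** *Fix a fragile class, the number $q$, and $p_0>0$. There is a polynomial-time approximation scheme for the optimal value of unrestricted programs whose interaction graph is in the class and whose outcome probabilities are at least $p_0$.*

*Proof.* Uniformly random controls attain the maximum of each $f_e$ with probability at least $(p_0/q)^s$. Hence $W\le(q/p_0)^s\,\mathrm{OPT}$, and Theorem 2 applies. $\square$

This covers stochastic maximum 3-satisfiability with fair coins and a planar variable–clause incidence graph. It suffices to append, for each clause, a stage that selects one of its literals and earns 1 if that literal is true.

The proof of Theorem 2 also yields short policies, which can be found without linear programming.

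**Corollary 2.** *Fix a fragile class, $q$ and $\varepsilon$. Every unrestricted program with interaction graph in the class has a deterministic policy of value at least $\mathrm{OPT}-\varepsilon W$ in which each control depends only on the current outcome and fewer than $k$ earlier stages. Suppose also that $|\Omega_i|\le q$ for all $i$, and that $Z$ and $T$ as in the proof of Theorem 2 are given. Then a policy that meets this guarantee in expectation can be found with $O(n+|E|)$ arithmetic operations and random draws.*

*Proof.* Apply (6) with $\mu$ equal to the marginals of an optimal policy. For fixed blocks, $\nu$ is a mixture of deterministic policies given by tables $(\omega_i,z_{O(i)})\mapsto x_i$. This proves the first claim.

The distribution of the blocks does not depend on $\mu$, and each block needs a bounded number of draws. After drawing them, we choose tables that maximize the expected sum of the terms avoiding $Z$. This suffices, because the other terms are nonnegative and have total weight at most $\varepsilon W/2$. Each vertex has boundedly many choices for the tables of the stages it owns. The expectation of a term with lowest vertex $v$ depends only on the choices in $\Theta(v)$. Deterministic nonserial DP on $T$ therefore finds the best tables with a linear number of operations. $\square$

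Theorem 1 applies to dense problems as well.

**Corollary 3.** *Fix $q$, $r$, $C$ and $\varepsilon$. There is a $k$ such that $\mathrm{LP}_k\le\mathrm{OPT}+\varepsilon W$ for every unrestricted program in which $|e|\le r$ and $w_e\le CW/n^{|e|}$ for all $e\in E$.*

*Proof.* Use the forest of depth 1 with $\kappa=1/n$, and take $\delta=\varepsilon/C$. Each $e$, together with the added root, is a closed set with $\kappa(e)=n^{-|e|}$. The expected loss in rounding is at most $CW\delta$. $\square$

## 7 The Stochastic Maximum Clique Problem

In this problem [16], vertices $1,\dots,n$ are considered in order, and edge $\{j,i\}$ is present independently with probability $p_{ji}$. An attempt to add vertex $i$ to the current clique $C$ succeeds with probability $p_i(C)=\prod_{j\in C}p_{ji}$. We allow weights $w_i\ge0$. The optimal value is $\mathrm{OPT}=h_1(\emptyset)$, where $h_{n+1}=0$ and
$$h_i(C)=h_{i+1}(C)+p_i(C)\max\big\{0,\ w_i+h_{i+1}(C\cup\{i\})-h_{i+1}(C)\big\}.\tag{7}$$
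The *conflict graph* joins $j$ and $i$ when $p_{ji}<1$. The problem is thus a stochastic independent set problem on the conflict graph.

Theorem 2 does not apply directly. The restriction on vertex $i$ involves all of its earlier neighbors in the conflict graph, and many individually unlikely conflicts may together be decisive. We therefore express the restriction as a random capacity.

Fix a rational $\delta\in(0,1)$, put $\rho=1-\delta$, and choose an integer $Q\ge2$ with $\rho^{Q-1}\le\delta$. Let $\lambda_{ji}=\log_\rho p_{ji}\in[0,\infty]$. Give each vertex an independent capacity $\theta_i$ with $\Pr(\theta_i\ge t)=\rho^t$ for real $t\ge0$. Suppose that $\theta_i$ is revealed in stage $i$, and that $i$ may then be added if $\sum_{j\in C}\lambda_{ji}\le\theta_i$. This occurs with probability $p_i(C)$, so the recursion is again (7).

Let $a_{ji}$ be the largest multiple of $1/n$ not exceeding $\min\{\lambda_{ji},Q+1\}$. It can be computed in polynomial time by comparing $p_{ji}^n$ with powers of $\rho$. Let the outcome $\omega_i$ have the distribution of $\min\{Q,\lceil\theta_i\rceil\}$, so that $\Pr(\omega_i=Q)\le\delta$. The control $x_i\in\{0,1\}$ indicates that $i$ is added. Write $I_{it}$ for the indicator of $z_i=(t,1)$, and $x^B=\prod_{j\in B}x_j$. We replace (L3) with

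**(L4)** For all $i$, all $t<Q$ and all $B$ with $|B|\le k-2$,
$$\sum_{j<i}a_{ji}\,\mu[I_{it}\,x_j\,x^B]\le t\,\mu[I_{it}\,x^B].$$

Let $\mathrm{LP}_{k,\delta}$ be the maximum of $\sum_iw_i\mu[x_i]$ over $k$-flows that satisfy (L4). The underlying diagrams have width at most $(2Q)^k$. The bound is valid, because under any feasible policy, $I_{it}=1$ with $t<Q$ implies $\sum_{j<i}a_{ji}x_j\le\theta_i\le t$.

**Theorem 3.** *For every fragile class $\mathcal G$ and every $\varepsilon>0$, there are $k$ and $\delta$ such that*
$$\mathrm{OPT}\le\mathrm{LP}_{k,\delta}\le(1+\varepsilon)\,\mathrm{OPT}$$
*for every stochastic maximum clique instance with conflict graph in $\mathcal G$. In particular, the optimal value has a polynomial-time approximation scheme on these instances.*

*Proof.* Let $G$ be the conflict graph, and now let $W=\sum_iw_i>0$. Some induced subgraph of $G$ has at least half of the weight and an elimination forest of depth at most $d(1/2)$. Each level of this forest is free of conflicts and can be selected with certainty. Hence $W\le s\,\mathrm{OPT}$. We take $\delta\le\varepsilon/(9s)$ and show that $\mathrm{OPT}\ge\mathrm{LP}_{k,\delta}-9\delta W$.

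Let $\mu$ be optimal. Choose $Z$ of weight at most $\delta W$ so that $G-Z$ has an elimination forest $T$ of depth at most $d=d(\delta)$. Vertices of $Z$ will never be added.

*Loads.* Let $A_i=\sum_{t<Q}I_{it}$ and $\eta=\delta^2/d$. For $i\in T$, each earlier neighbor $j$ of $i$ in $G-Z$ is an ancestor or a descendant of $i$. We say that $j$ is *rare for $i$* if it is a descendant and $\mu[x_jA_i]<\eta$. Let $N_i$ consist of the other earlier neighbors in $G-Z$, and put $L_i=\sum_{j\in N_i}a_{ji}x_j$.

Summing (L4) over $t$ with $B=\emptyset$ gives $\sum_{j<i}a_{ji}\mu[x_jA_i]\le Q$. Therefore
$$\sum_{j\in N_i}a_{ji}\le\Lambda:=d(Q+1)+Q/\eta.\tag{8}$$
Choose $\ell$ with $(1-1/Q)^\ell\le\delta$, and require $k\ge\ell+1$. For $m<\ell$, the power $L_i^m$ is a nonnegative combination of monomials $x^B$ with $|B|\le k-2$. Thus (L4), with the terms $j\notin N_i$ discarded, gives $\mu[I_{it}L_i^{m+1}]\le t\,\mu[I_{it}L_i^m]$. It follows that
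$$\mu[I_{it}L_i^\ell]\le t^\ell\,\mu[I_{it}]\qquad(t<Q).\tag{9}$$

*Rounding.* Let $\pi_i$ be the distribution on $N_i$ proportional to $a_{ji}$, or the point mass at $i$ if these coefficients sum to zero. Draw $j_1,\dots,j_\ell$ independently from $\pi_i$, and let $\Theta$ be the smallest closed set containing them and $i$. Its size is at most $r=(\ell+1)d$. For a block policy $\nu$, let $e_i$ be the expectation of $\|\mu_\Theta-\nu_\Theta\|$ over these draws. Note that $e_i\ge\|\mu_{\Theta(i)}-\nu_{\Theta(i)}\|$.

For a vertex $c$ with parent $u$, define
$$\kappa(c)=\frac1d\bigg(\frac{w(T_c)}{w(T_u)}+\sum_i\frac{\pi_i(T_c)}{\pi_i(T_u)}\bigg).$$
The sum is over the strict ancestors $i$ of $c$ other than the added root, and the conventions on denominators are as in Theorem 2. There are at most $d$ ratios, so these are branching weights.

The number $w_i/W$ is at most the product of the $w$-ratios along $\Theta(i)$. For a descendant $j$ of $i$, the number $\pi_i(j)$ is at most the product of the $\pi_i$-ratios along $\Theta(j)\setminus\Theta(i)$. Every ratio at $c$ is at most $\min\{1,d\kappa(c)\}$. Retaining one ratio for each nonroot vertex of $\Theta$ gives
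$$\frac{w_i}{W}\,\pi_i(j_1)\cdots\pi_i(j_\ell)\le d^r\kappa(\Theta).$$
Each $\Theta$ arises from at most $r^{\ell+1}$ tuples $(i,j_1,\dots,j_\ell)$. Put $C_0=1+Q\Lambda^\ell+d/\delta$, and apply Theorem 1 with accuracy $\delta/(C_0d^rr^{\ell+1})$. For a $k$ that depends only on $\mathcal G$ and $\delta$, we obtain a block policy with
$$C_0\sum_{i\in T}w_ie_i\le\delta W.\tag{10}$$

*Repair.* We remove vertices from the selection made by $\nu$, without using future information. For $j<i$, let $F_i(j)=\nu[A_i\mid z_1,\dots,z_j]$ be the forecast of $A_i$ after stage $j$. Vertex $i\in T$ is *kept* if $A_i=1$ and none of the following holds:

(a) $L_i>\omega_i+1$;

(b) $F_i(j)<\delta$ for some $j<i$;

(c) $F_u(i)\ge\delta$ for some $u$ for which $i$ is rare.

Whether $i$ is kept is determined by $z_1,\dots,z_i$. We have $\nu[A_i]\ge\mu[x_i]-\delta-e_i$.

Expanding $L_i^\ell$ and using (8) gives $\nu[I_{it}L_i^\ell]\le\mu[I_{it}L_i^\ell]+\Lambda^\ell e_i$. By Markov's inequality and (9), the probability that $A_i=1$ and (a) holds is at most
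$$\sum_{t<Q}\frac{\nu[I_{it}L_i^\ell]}{(t+1)^\ell}\le(1-1/Q)^\ell+Q\Lambda^\ell e_i\le\delta+Q\Lambda^\ell e_i.$$
The probability that $A_i=1$ and (b) holds is at most $\delta$, as is seen by conditioning on the history up to the first such $j$.

For (c), there are at most $d$ candidates $u$, all in $\Theta(i)$. For each of them,
$$\Pr\big(x_i=1,\ F_u(i)\ge\delta\big)\le\nu[x_iA_u]/\delta\le(\eta+e_i)/\delta.$$
Their total is at most $\delta+de_i/\delta$. Combining the estimates,
$$\Pr(i\text{ is kept})\ge\mu[x_i]-4\delta-C_0e_i.\tag{11}$$

Suppose that $i$ and an earlier neighbor $j$ are both kept. If $j$ were rare for $i$, the failure of (c) for $j$ would give $F_i(j)<\delta$, so that (b) would hold for $i$. Hence $j\in N_i$. The coefficients $a_{ji}$ of the earlier kept vertices thus sum to at most $L_i\le\omega_i+1\le Q$. None of them equals $Q+1$, so each is within $1/n$ of $\lambda_{ji}$. We conclude that, whenever $i$ is kept,
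$$\sum_{j<i,\ j\text{ kept}}\lambda_{ji}\le\omega_i+2.\tag{12}$$

*A feasible policy.* We simulate $\nu$ while observing the true capacities. If $\theta_i>3$, we give $\nu$ the outcome $\omega_i=\min\{Q,\lceil\theta_i-3\rceil\}$. This has the required distribution because $\theta_i$ is memoryless. If $\theta_i\le3$, we give $\nu$ an independent sample from that distribution.

We add $i$ to the clique when it is kept and $\theta_i>3$. In that case $\theta_i>\omega_i+2$, and the addition is feasible by (12). Since $\Pr(\theta_i\le3)\le3\delta$, (10) and (11) give
$$\mathrm{OPT}\ge\sum_{i\in T}w_i\big(\mu[x_i]-7\delta-C_0e_i\big)\ge\mathrm{LP}_{k,\delta}-9\delta W.\qquad\square$$

## 8 Computational Complexity

Finally, we show that the graphs considered here do not make exact solution easy, and that the sensitivities in Theorem 2 are needed.

A *game* is a sequence of bits, each set either by a fair coin or by a controller who sees the earlier bits, together with a *referee*. The referee is a deterministic layered binary decision diagram that reads every bit once, in an order of its own, and accepts or rejects in its last layer. The *value* of the game is the maximum probability of acceptance.

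We use the following consequence of the public-coin protocol for PSPACE [23] (see also [9]). Given a 3-CNF formula whose variables are set in order by coins and a controller, it is PSPACE-hard to decide whether the maximum probability of satisfying it is 1 or at most $1/2$.

**Lemma 3.** *It is PSPACE-hard to distinguish value $1$ from value at most $1-g$ for games with a referee of width at most $256$, where $g$ is given and $1/g$ is polynomially bounded.*

*Proof.* Start with a formula of $m$ clauses, and repeat clauses until their number is a power of two, at most $2m$. Append coins that select a clause. The referee reads these coins first and then evaluates that clause. Its width is at most $K_0=4m$, and the gap is at least $1/(4m)$.

Now suppose that a game has $N$ bits, gap $g$, and a referee of width at most $K$, where $K>256$. Let $\ell$ be the least power of two with $\ell\ge\log_2K$, and give the nodes in each layer distinct codes of $\ell$ bits. We extend the game. After the old bits are set, the controller sets $K$ bits for each of the first $N$ layers, marking the node that the referee is claimed to visit. Then $\log_2\ell$ coins select a code position $j$.

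The new referee reads $j$ first. For each old layer, it reads the old bit and then the $K$ marking bits. It remembers $j$, the old bit, whether a mark has appeared in this layer, and one predicted code bit. At a marked node, it checks bit $j$ of the node's code against the prediction. It then replaces the prediction with bit $j$ of the code of the node's successor. It also checks that each layer has exactly one mark, on an existing node, and that the last successor accepts. In the first layer, the only node is the root and no prediction is checked. With one rejecting state, the width is at most
$$8\ell+1\le16\log_2K+1\le K^{0.9}.$$

If the old referee accepts, truthful marks are always accepted. If it rejects, then any marks either fail a check for every $j$, or include a node that differs from the successor of the preceding one. The latter is detected with probability at least $1/\ell$. The new game thus has gap at least $g/\ell$ and at most $NK^2$ bits.

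We repeat this step until the width is at most 256. The product of the successive values of $K$ is at most $K_0^{1+0.9+0.9^2+\cdots}=K_0^{10}$. The final size and inverse gap are therefore polynomial. $\square$

**Theorem 4.** *Unless* P = PSPACE, *the following hold for a suitable fixed $q$.*

(a) *There is no fully polynomial approximation scheme for the value of unrestricted programs whose outcomes are fair coins and whose interaction graph is a tree.*

(b) *There is none for the stochastic maximum clique problem with weights in $\{1,2\}$, probabilities in $\{0,\frac12,1\}$, and a conflict graph whose pathwidth is at most a fixed constant.*

(c) *For programs with transitions, a single reward term with values in $\{0,1\}$, and a planar interaction graph of pathwidth 2, the value cannot be computed within additive error $1/4$ in polynomial time.*

*Proof.* Take a game from Lemma 3 with $N$ bits and value $V$.

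(a) Use one stage for each bit. Then append $N$ stages, the $t$th of which selects an arc leaving layer $t$ of the referee. Award 1 for each arc whose label agrees with the bit it reads, 1 for each pair of consecutive arcs that meet, and 1 if the last arc enters an accepting node. The interaction graph is a path with one leaf attached to each vertex. All $2N$ rewards can be earned if the referee accepts, and exactly $2N-1$ otherwise. Hence $\mathrm{OPT}=2N-1+V$, and an inverse polynomial relative error decides the game.

(b) For each bit $y$, in the order of play, create vertices $y^1,y^0$ with edge probability 0. For a controller bit, both have weight 1. For a coin, they have weights 2 and 1, respectively, and are preceded by a vertex $a_y$ of weight 1 whose edge to $y^1$ has probability $1/2$.

Then append a vertex of weight 1 for every arc of the referee, except those entering a rejecting node in the last layer. Assign probability 0 to pairs of arcs in the same layer, to pairs of arcs in consecutive layers that do not meet, and to each pair consisting of $y^{1-b}$ and an arc that reads $y=b$. All other probabilities are 1. The conflict graph has bounded pathwidth, as is seen by following the layers of the referee.

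Fix the history before bit $y$. Let $v_1,v_0,v_*$ be the optimal future rewards after selecting $y^1$, $y^0$, or neither. They differ by at most 1, since a continuation from one case can be imitated in another by omitting one arc. It is therefore optimal to select one of the two vertices. For a coin, it is optimal to select $y^1$ whenever possible. It is also optimal to select $a_y$, because
$$1+\tfrac12(2+v_1)+\tfrac12(1+v_0)\ge2+v_1.$$
Some optimal policy thus plays the game faithfully. It then collects $N$ arcs if the referee accepts, and $N-1$ otherwise. With $c$ coins, $\mathrm{OPT}=2N-1+\frac32c+V$, and the claim follows as in (a).

(c) Play $\lceil1/g\rceil$ copies of the game in succession. A referee of width at most 257 checks that all are won, and the value is 1 or at most $1/e$. Append transitions that compute the successive nodes visited by this referee, with reward 1 for acceptance. The interaction graph is a chain of triangles. $\square$

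Part (c) shows that, unless P = PSPACE, the quantity $W$ in Theorem 2 cannot be replaced by $\sum_ew_e$, either for our relaxation or for any other bound computable in polynomial time.

## 9 Conclusion

We showed that linked relaxed SDDs, of width independent of the number of stages, bound the optimal adaptive value within $\varepsilon W$ on every fragile class of interaction graphs, for a fixed number of controls. For the stochastic maximum clique problem on a fragile class of conflict graphs, they give a bound within a factor $1+\varepsilon$. An imposed order of stages makes exact solution PSPACE-hard even on trees, but it does not prevent approximation on these classes.

Two questions remain. The first is whether the tower dependence of $k$ on $1/\varepsilon$ is necessary. The example of Section 4 shows only that $k=\Omega(1/\varepsilon)$ is needed.

The second concerns the choice of diagrams. Any subfamily of the diagrams $D_B$ that covers the reward terms still gives a valid bound. The proof of Theorem 1 suggests choosing sets that combine a path of the elimination forest with a weighted sample of the stages below each of its vertices. Whether small samples of this kind give useful bounds in practice has not been tested.

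## References

1. Anari, N., Niazadeh, R., Saberi, A., Shameli, A.: Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. In: ACM EC (2019)
2. Atserias, A., Oliva, S.: Bounded-width QBF is PSPACE-complete. J. Comput. Syst. Sci. **80**, 1415–1429 (2014)
3. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**, 153–180 (1994)
4. Barak, B., Raghavendra, P., Steurer, D.: Rounding semidefinite programming hierarchies via global correlation. In: FOCS (2011)
5. Bergman, D., Ciré, A.A.: Discrete nonlinear optimization by state-space decompositions. Manag. Sci. **64**, 4700–4720 (2018)
6. Bergman, D., Ciré, A.A., van Hoeve, W.J., Hooker, J.N.: Optimization bounds from binary decision diagrams. INFORMS J. Comput. **26**, 253–268 (2014)
7. Bertelè, U., Brioschi, F.: Nonserial Dynamic Programming. Academic Press, New York (1972)
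8. Bertsimas, D., Mišić, V.V.: Decomposable Markov decision processes: a fluid optimization approach. Oper. Res. **64**, 1537–1555 (2016)
9. Condon, A., Feigenbaum, J., Lund, C., Shor, P.: Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput. **26**, 369–400 (1997)
10. DeVos, M., Ding, G., Oporowski, B., Sanders, D.P., Reed, B., Seymour, P., Vertigan, D.: Excluding any graph as a minor allows a low tree-width 2-coloring. J. Comb. Theory Ser. B **91**, 25–41 (2004)
11. Dvořák, Z.: Sublinear separators, fragility and subexponential expansion. Eur. J. Comb. **52**, 103–119 (2016)
12. Dvořák, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. Electron. J. Comb. **27** (2020). arXiv:1907.12634
13. Fu, H., Li, J., Xu, P.: A PTAS for a class of stochastic dynamic programs. In: ICALP (2018). arXiv:1805.07742
14. Halman, N., Nannicini, G.: Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. arXiv:1811.11680 (2018)
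15. Han, T.S.: Nonnegative entropy measures of multivariate symmetric correlations. Inf. Control **36**, 133–156 (1978)
16. Hooker, J.N.: Stochastic decision diagrams. In: Schaus, P. (ed.) CPAIOR 2022. LNCS, vol. 13292, pp. 138–154. Springer, Cham (2022)
17. Hunt III, H.B., Marathe, M.V., Stearns, R.E.: Complexity and approximability of quantified and stochastic constraint satisfaction problems. Electron. Notes Discrete Math. **9** (2001)
18. Kramer, G.: Directed information for channels with feedback. Ph.D. thesis, ETH Zürich (1998)
19. Mauá, D.D., de Campos, C.P., Zaffalon, M.: The complexity of approximately solving influence diagrams. In: UAI (2012). arXiv:1210.4890
20. Parmentier, A., Cohen, V., Leclère, V., Obozinski, G., Salmon, J.: Integer programming on the junction tree polytope for influence diagrams. arXiv:1902.07039 (2019)
21. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
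22. Romero, M., Wrochna, M., Živný, S.: Treewidth-pliability and PTAS for Max-CSPs. In: SODA (2021). arXiv:1911.03204
23. Shamir, A.: IP = PSPACE. J. ACM **39**, 869–877 (1992)
24. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
25. Yoshida, Y., Zhou, Y.: Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems. In: ITCS (2014)
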